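# Nested Seed Sets for Multiple Benefit Thresholds: Optimal Cost Ratios for Large and Small Shortfalls

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Multiple Benefit Thresholds (MBT) problem asks for cheap seed sets that reach given expected benefits $T_1<\dots<T_k$ under the Independent Cascade model. We study how well this can be done when each seed set must contain the previous one. For arbitrary costs and benefits, we compute one sequence of users whose prefixes, with high probability, reach a $1-\epsilon$ fraction of every threshold. With $\ell=\ln(1/\epsilon)$, the cost ratio is $4$ for $\ell\le2$, $\ell^2/(\ell-1)$ for $2<\ell<15$, and $\ell$ for $\ell\ge15$, up to any fixed additive $\eta>0$. The time is polynomial in the input size, $1/\epsilon$, and the ratio of the total benefit to $T_1$. The ratio $4$ is optimal for nested solutions. The ratio $\ell$ is optimal even for one threshold, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the middle range, the ratio is within an additive $4/3$ of these lower bounds, and we show that $\max\{4,\ell\}$ is NP-hard to attain at $\ell=4$. The standard doubling method for nested solutions gives $4\max\{1,\ell\}$.

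**Keywords:** social network; viral marketing; submodular cover; incremental approximation

**MSC:** 68W25; 68Q17; 90C27

## 1. Introduction

A viral marketing campaign pays some users of a social network to promote a product, and earns a benefit from every user who is eventually influenced. The scale of the campaign is often unknown in advance. Pham et al. [1] therefore introduced the MBT problem, which requests a cheap seed set for each of several benefit thresholds. Their algorithm, ESSM, starts the search for each threshold from the preceding solution. Their main theorem states that, with high probability,

$$\mathbb B(S_i)\ge\frac{1-\epsilon}{1+\epsilon}T_i-\epsilon,\qquad c(S_i)\le\Big(1+\ln\frac{(1-\epsilon)T_i}{\epsilon}\Big)\mathrm{OPT}(T_i).$$

Here $\mathbb B$ is the expected benefit, $c$ is the cost, and $\mathrm{OPT}(T)$ is the least cost of reaching benefit $T$.

Reuse matters for more than speed. Suppose a company recruits seeds for a target of 1000 and then raises the target to 3000. It cannot recover its earlier payments, so it needs *nested* sets $S_1\subseteq\dots\subseteq S_k$. ESSM does not promise nested sets, because it empties its seed set when it draws more samples. Solving each threshold separately does not give them either. The general method for nesting solutions multiplies the ratio by four [2].

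This paper shows that most of that loss can be avoided, and all of it when $\epsilon$ is small. For $\epsilon\in(0,1)$, put $\ell=\ln(1/\epsilon)$ and

$$\rho_0(\epsilon)=\begin{cases}4,&\ell\le2,\\ \ell^2/(\ell-1),&2<\ell<15,\\ \ell,&\ell\ge15.\end{cases}\tag{1}$$

The contributions are as follows.

- We give an algorithm, Nested Seed Selection (NSS), that returns nested sets with $\mathbb B(S_i)\ge(1-\epsilon)T_i$ and $c(S_i)\le(\rho_0(\epsilon)+\eta)\mathrm{OPT}(T_i)$ for all $i$ simultaneously, with probability at least $1-\delta$ (Theorem 2). For fixed $\eta>0$, its time is polynomial in the input size, $1/\epsilon$, $\log(1/\delta)$ and $\Gamma/T_1$, where $\Gamma$ is the total benefit.
- The core of NSS is a deterministic result for all integer-valued monotone submodular functions, with time polynomial in the largest function value (Theorem 1).
- We show that $\rho_0$ is the optimal ratio for nested solutions when $\epsilon\ge e^{-2}$ and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, when $\epsilon\le e^{-15}$. The two lower bounds involved are adaptations of known ones. We also combine them into a stronger hardness result at $\epsilon=e^{-4}$ (Theorem 4).

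For example, take $\epsilon=0.1$ and thresholds from 300 to 9000, as in the experiments of [1]. The ratio stated there ranges from $8.9$ to $12.3$, for about 82% of the threshold. Doubling gives about $9.2$ for 90%. NSS gives about $4.07$ for 90%, and no nested method can guarantee less than $4$.

**Organization.** Section 2 reviews earlier work. Section 3 presents the model, the algorithm and its analysis. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Related Works

**Influence Maximization.** Kempe et al. [3] formulated seed selection under the Independent Cascade (IC) model. Borgs et al. [4] introduced reverse sampling, and Nguyen et al. [5] extended it to node benefits. We use their samples unchanged. Seddighin [6] and Zhang [7] recently obtained nearly linear running times for every cardinality budget. Our subject is the cost ratio, and we claim no gain in speed.

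**Influence Threshold.** For one threshold, Goyal et al. [8] analyzed the greedy rule with exact benefit values. It reaches $(1-\epsilon)T$ with ratio $1+\ell$. Han et al. [9] approached this bound by sampling. For $\epsilon\le1/e$, the knapsack result of Feldman and Kuhnle [10], combined with a search over budgets, gives ratio $\ell+\eta$. Feige's hardness result [11] rules out a ratio below $\ell$. Thus the single-threshold ratio is known, and the open issue is the cost of nesting.

**Nested solutions.** The closest earlier work is the framework of Lin et al. [2]. It turns an $\alpha$-approximation for covering problems of this kind into nested solutions with ratio $4\alpha$, by joining solutions for doubling budgets. Here that gives $4\max\{1,\ell\}$, up to an arbitrarily small error. We know of no better published bound for arbitrary costs, and (1) is strictly smaller for every $\epsilon<1/e$. The constant four comes from online bidding [12]. Work on incremental maximization [13,14] also seeks a single sequence, but it respects each budget exactly and measures the loss in value.

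Starting the greedy rule from the previous solution does not suffice. The cost analysis in [1] sums the greedy steps from the empty set and does not charge for inherited seeds. Consider a path $v_n\to\dots\to v_1$ with transmission probabilities one, unit benefits, and $c(v_i)=1+i/n$. With exact values, no resets, and stopping values $1,2,\dots,k$, the selection rule of ESSM buys $v_1,\dots,v_k$. It pays more than $k$, while $v_n$ alone reaches every feasible threshold at cost two. Our proofs do not use the theorem of [1].

**Techniques.** Enumerating a few seeds before running the greedy rule is due to Khuller et al. [15] and Sviridenko [16]. Bounding the optimum by greedy marginal gains goes back to Wolsey [17]. Keeping a best set at each level resembles Pareto optimization [18]. The new ingredients are deadlines computed from these bounds and a proof that the deadlines can always be met.

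## 3. Methodology

### 3.1. Independent Cascade Model

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Each edge $e$ is live independently with probability $p(e)\in[0,1]$. Each node has a cost $c(v)>0$ and a benefit $b(v)\ge0$. Write $c(S)=\sum_{v\in S}c(v)$ and $\Gamma=\sum_v b(v)$. The benefit $\mathbb B(S)$ is the expected total benefit of the nodes reachable from $S$ along live edges.

### 3.2. Problem Definition

For $0<T\le\Gamma$, let $\mathrm{OPT}(T)=\min\{c(S):\mathbb B(S)\ge T\}$.

**Definition 1.** Given thresholds $0<T_1<\dots<T_k\le\Gamma$, a *$(\rho,\epsilon)$-chain* consists of sets $S_1\subseteq\dots\subseteq S_k$ with $\mathbb B(S_i)\ge(1-\epsilon)T_i$ and $c(S_i)\le\rho\,\mathrm{OPT}(T_i)$ for all $i$.

Each $S_i$ is compared with the unrestricted optimum for $T_i$. A chain is therefore also a bicriteria solution of MBT in the sense of [1].

### 3.3. The Proposed Algorithm

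#### 3.3.1. Benefit Sampling

A *benefit sample* is obtained by choosing a root $v$ with probability $b(v)/\Gamma$, drawing the live edges, and returning the set of nodes that reach $v$. It meets a set $S$ with probability $\mathbb B(S)/\Gamma$ [5].

Draw $N$ independent samples, and let $f(S)$ count those that meet $S$. The function $f$ is integer-valued, monotone and submodular, with $f(\emptyset)=0$ and $f(V)=N$. Put $\hat{\mathbb B}=\Gamma f/N$.

**Lemma 1.** *Let $\gamma,\delta\in(0,1)$ and $N=\lceil3\Gamma\gamma^{-2}T_1^{-1}\ln(2^{n+1}/\delta)\rceil$. With probability at least $1-\delta$, every $S\subseteq V$ satisfies*

$$|\hat{\mathbb B}(S)-\mathbb B(S)|\le\gamma\max\{\mathbb B(S),T_1\}.\tag{2}$$

**Proof.** A binomial variable with mean at most $\mu$ deviates from its mean by more than $\gamma\mu$ with probability at most $2e^{-\gamma^2\mu/3}$. Apply this Chernoff bound to $f(S)$ with $\mu=N\max\{\mathbb B(S),T_1\}/\Gamma$, and sum over the $2^n$ sets. □

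#### 3.3.2. NSS Algorithm

Until Theorem 2, $f:2^V\to\{0,\dots,N\}$ is any monotone submodular function with $f(\emptyset)=0$. The parameters are an integer $q\ge1$ and reals $L,\rho>0$. Set

$$\lambda=1-e^{-L},\qquad\theta=1+1/q,\qquad M=\max\{L,2\theta\}.$$

We assume one of two conditions, and define $K$ accordingly:

- **(I)** $\rho\ge M^2/(M-\theta)$, with $K=M$;
- **(II)** $\rho\ge L\ge15\theta$, with $K=L/2$.

In both cases $\rho\ge\max\{L,K\}$ and $K\ge\theta$.

A *guess* is a nonempty set $Q$ of at most $q$ nodes. Define

$$d_Q(S)=\max\Big\{\frac{f(S\cup\{v\})-f(S)}{c(v)}:\ c(v)\le\frac{c(Q)}q\Big\},$$

where an empty maximum is zero. The *run* from a sequence $P$ with guess $Q$ begins with $P$ and appends the missing nodes of $Q$. Then, while its current set $S$ has $d_Q(S)>0$, it appends a node attaining $d_Q(S)$. The *states* of the run are the sets at which this condition is tested, including the first and the last.

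We call the integers $j\ge0$ *levels*. For a sequence $\pi$, let $\pi[j]$ be its shortest prefix of value at least $j$. Let $c_\pi(j)$ be the cost of this prefix, or $\infty$ if there is none.

Algorithm 1 maintains a pool of runs. At each level it computes a *deadline* $D(j)$ and deletes the runs that spend more than $D(j)$ to reach that level. New runs branch off from the cheapest prefix.

> **Algorithm 1: Ordering step of NSS.**
>
> **Input:** $f,c,q,\lambda,\rho$. **Output:** a sequence of nodes.
>
> 1. Let $P_0$ be empty and $X(0)=0$. Start with an empty pool.
> 2. **For** $j=1,2,\dots$ **do** lines 3–7.
> 3. For every guess $Q$, add to the pool the run $\pi(j-1,Q)$ from $P_{j-1}$ with guess $Q$.
> 4. For every $Q$, let $A_Q$ be the least $A\ge0$ such that $j/\lambda-f(S)\le A\,d_Q(S)$ for all states $S$ of all runs $\pi(h,Q)$ with $h<j$, deleted or not. Put $A_Q=\infty$ if no such $A$ exists.
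> 5. Set $D(j)=\rho\min_Q(c(Q)+A_Q)$. If $D(j)=\infty$, **return** $P_{j-1}$.
> 6. Choose $\pi$ in the pool minimizing $c_\pi(j)$. Set $P_j=\pi[j]$ and $X(j)=c_\pi(j)$.
> 7. Delete from the pool every $\pi$ with $c_\pi(j)>D(j)$.

The last state of a run has $d_Q=0$. Hence, if $A_Q$ is finite, the run $\pi(j-1,Q)$ reaches value at least $j/\lambda>j$. It follows that line 6 is well defined and that the algorithm stops by iteration $\lfloor\lambda N\rfloor+1$.

We first show that the deadlines are small enough.

**Lemma 2.** *If iteration $j$ is reached and $f(O)\ge j/\lambda$, then $D(j)\le\rho\,c(O)$.*

**Proof.** Let $Q$ consist of the $\min\{q,|O|\}$ most expensive nodes of $O$. Each node of $O\setminus Q$ costs at most $c(Q)/q$. Every state $S$ of a run with guess $Q$ contains $Q$. Monotonicity and submodularity give

$$f(O)-f(S)\le\sum_{v\in O\setminus Q}\big(f(S\cup\{v\})-f(S)\big)\le c(O\setminus Q)\,d_Q(S).$$

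Thus $A_Q\le c(O\setminus Q)$. □

The main task is to prove $X(j)\le D(j)$. From now on, we consider only levels $j\ge1$ at which line 6 is executed.

A *certificate for level $j$* is a triple $(Q,A,\tau)$, with $0\le A<\infty$ and $\tau>j$, such that

$$\tau-f(S)\le A\,d_Q(S)\quad\text{for all states }S\text{ of all runs }\pi(h,Q),\ h<j.$$

It is also a certificate for every lower positive level. Its *potential* is the nondecreasing function

$$\Phi(x)=A\ln\frac{\tau}{\tau-x},\qquad0\le x<\tau.$$

A minimizer in line 5 gives the *defining certificate* $(Q,A_Q,j/\lambda)$ of level $j$. It satisfies $\Phi(j)=LA_Q$ and $D(j)=\rho(c(Q)+A_Q)$.

The next lemma bounds the cost of crossing a range of levels whose deadlines leave enough room.

**Lemma 3.** *Let $(Q,A,\tau)$ be a certificate for level $j$, let $w=\theta c(Q)$, and let $0\le g<j$ be a level. Suppose every level $i$ with $g<i<j$ satisfies*

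$$D(i)\ge w+\min\{X(i),\ X(g)+\Phi(i)-\Phi(g)\}.\tag{3}$$

*Then $X(j)\le X(g)+w+\Phi(j-1)-\Phi(g)$.*

**Proof.** We claim that, for levels $h<i\le j$, the run $\pi=\pi(h,Q)$ satisfies

$$c_\pi(i)\le X(h)+w+\Phi(i-1)-\Phi(h).\tag{4}$$

Its first state has value at least $h$ and cost at most $X(h)+c(Q)$. Its last state has value at least $\tau>i$. A greedy step from $S$ to $S'$ with $f(S')\le i-1$ costs

$$\frac{f(S')-f(S)}{d_Q(S)}\le A\,\frac{f(S')-f(S)}{\tau-f(S)}\le\Phi(f(S'))-\Phi(f(S)).$$

These steps together cost at most $\Phi(i-1)-\Phi(h)$. At most one more step is needed to reach level $i$, and it costs at most $c(Q)/q$. This proves (4).

Now choose $h\in\{g,\dots,j-1\}$ minimizing $X(h)-\Phi(h)$. For $h<i<j$, the right side of (4) is at most the right side of (3). So $\pi(h,Q)$ is still in the pool at line 6 of iteration $j$. Applying (4) with $i=j$, and using $X(h)-\Phi(h)\le X(g)-\Phi(g)$, proves the lemma. □

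For real $t\ge0$, write $X(t)=X(\lceil t\rceil)$. Call level $j$ *good* if every certificate $(Q,A,\tau)$ for level $j$ satisfies

$$X(t')\le X(t)+\Phi(t')-\Phi(t)+Kc(Q)\qquad\text{for all real }0\le t\le t'\le j.\tag{5}$$

Taking the defining certificate, $t=0$ and $t'=j$, we see that a good level satisfies

$$X(j)\le LA_Q+Kc(Q)\le D(j).\tag{6}$$

For $w>0$, call a level $i$ *$w$-tight* if $D(i)<X(i)+w$. Only such levels can violate (3).

Under condition (I), tight levels will turn out to be cheap. Under condition (II), a level can be both expensive and tight. The following lemma shows that all such levels are close together in cost.

**Lemma 4.** *Assume (II). Let $i\le i'$ be good, $w$-tight levels. Then*

$$X(i)\le\tfrac72w\qquad\text{or}\qquad X(i')\le D(i)+2w.$$

**Proof.** Here $L=2K$ and $K\ge15/2$. Put

$$H=D(i)/2,\qquad t=\frac{i}{1+e^{-K}}=(1-e^{-K})\frac i\lambda.$$

Let $(Q_1,A_1,i/\lambda)$ be the defining certificate of $i$. Its potential at $t$ is $KA_1$. Applying (5) from $0$ to $t$ gives

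$$X(t)\le K(A_1+c(Q_1))=KD(i)/\rho\le H.$$

Let $(Q,A,\tau)$ be the defining certificate of $i'$. Put

$$U=Kc(Q),\qquad s(x)=\ln\frac{\tau}{\tau-x},\qquad z=s(t).$$

Then $s(i')=2K$ and $0<z\le K$. Since $i=(1+e^{-K})t$, a direct calculation gives $s(i)-z=\varphi(z)$, where

$$\varphi(x)=-\ln\big(1+e^{-K}-e^{x-K}\big).$$

On $[0,K]$, the function $\varphi$ is nonnegative and convex, being the negative logarithm of a positive concave function bounded by one. Moreover,

$$\varphi(0)=0,\qquad\varphi(K)=K,\qquad\varphi(0.9K)\le-\ln(1-e^{-0.1K})\le\ln2\le0.1K.\tag{7}$$

In particular, $\nu=\varphi(z)/z$ lies in $[0,1]$.

Apply (5) with the defining certificate of $i'$ to the pairs $(t,i)$, $(t,i')$ and $(0,i')$:

$$X(i)\le H+\nu Az+U,\qquad X(i')\le H+A(2K-z)+U,\qquad X(i')\le2KA+U.\tag{8}$$

Tightness of $i'$ and $\rho\ge2K$ give $X(i')>2KA+2U-w$. Comparing this with the last two inequalities in (8), we get

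$$U<w,\qquad Az+U<H+w.\tag{9}$$

Therefore $\nu Az+U=\nu(Az+U)+(1-\nu)U\le\nu H+w$. The first inequality in (8) and tightness of $i$ now give

$$2H-w<X(i)\le(1+\nu)H+w,\qquad\text{so}\qquad(1-\nu)H<2w.\tag{10}$$

*Case $z\le0.9K$.* Convexity and (7) give $\nu\le1/9$. By (10), $H<9w/4$ and

$$X(i)\le\tfrac{10}9\cdot\tfrac94w+w=\tfrac72w.$$

*Case $z>0.9K$.* Put $\mu=(K-z)/z$, so $0\le\mu\le1/9$. Convexity and (7) give $\varphi(z)\le K-9(K-z)$, which means $1-\nu\ge8\mu$. By (10), $\mu H\le w/4$. Using (8) and (9),

$$X(i')\le H+(1+2\mu)Az+U\le H+(1+2\mu)(H+w)\le2H+\tfrac12w+\tfrac{11}9w\le D(i)+2w.\qquad\square$$

**Lemma 5.** *Under (I) or (II), every level at which line 6 is executed is good.*

**Proof.** We use induction on $j$. Fix a certificate $(Q,A,\tau)$ for level $j$, and put $w=\theta c(Q)$.

Inequality (5) is immediate when $\lceil t\rceil=\lceil t'\rceil$. Otherwise, it follows by induction when $\lceil t'\rceil<j$. In the remaining case, put $g=\lceil t\rceil<j$. Since $t\le g$ and $t'>j-1$, it suffices to show

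$$X(j)\le X(g)+\Phi(j-1)-\Phi(g)+Kc(Q).\tag{11}$$

In this proof, "tight" means $w$-tight and strictly between $g$ and $j$. If no level is tight, Lemma 3 gives (11). Otherwise, let $i'$ be the last tight level. Lemma 3, started at $i'$, gives

$$X(j)\le X(i')+w+\Phi(j-1)-\Phi(i').\tag{12}$$

*Condition (I).* Level $i'$ is good. By (6) for this level and its tightness,

$$X(i')\le\frac M\rho D(i')\le\Big(1-\frac\theta M\Big)\big(X(i')+w\big).$$

Hence $X(i')+w\le Mw/\theta=Kc(Q)$, and (12) implies (11).

*Condition (II).* Let $g'$ be the last tight level with $X(g')\le\frac72w$, and let $g'=g$ if there is none. In either case,

$$X(g')-\Phi(g')\le X(g)-\Phi(g)+\tfrac72w.\tag{13}$$

If the hypothesis of Lemma 3 holds with starting level $g'$, then that lemma and (13) give (11), because $\frac92w\le Kc(Q)$.

Otherwise, some level $i$ with $g'<i<j$ is tight and satisfies

$$D(i)<w+X(g')+\Phi(i)-\Phi(g').$$

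The choice of $g'$ gives $X(i)>\frac72w$. So Lemma 4 yields $X(i')\le D(i)+2w$. Substitute these two bounds in (12), and use $\Phi(i)\le\Phi(i')$ and (13):

$$X(j)\le X(g')-\Phi(g')+\Phi(j-1)+4w\le X(g)-\Phi(g)+\Phi(j-1)+\tfrac{15}2w.$$

Finally, $\frac{15}2w=\frac{15}2\theta c(Q)\le Kc(Q)$, which proves (11). □

**Theorem 1.** *Let $f:2^V\to\{0,\dots,N\}$ be monotone and submodular with $f(\emptyset)=0$, and assume (I) or (II). Algorithm 1 returns a sequence $P$ such that*

$$c_P(j)\le\rho\,c(O)\qquad\text{for every }O\subseteq V\text{ and every integer }0\le j\le(1-e^{-L})f(O).$$

**Proof.** We show by induction on $j$ that $c_{P_j}(i)\le D(i)$ for $1\le i\le j$. The sequence $P_j$ is a prefix of some run $\pi(h,Q)$ in the pool.

- For $i\le h$, the run begins with $P_h$, and the induction hypothesis applies.
- For $h<i<j$, the run survived line 7 of iteration $i$.
- For $i=j$, Lemma 5 and (6) give $X(j)\le D(j)$.

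By Lemma 2, the algorithm does not stop at any iteration $j\le\lambda f(O)$, and $D(j)\le\rho\,c(O)$ at each of them. The theorem follows. □

We now specify NSS for the IC model. Given $\epsilon,\delta,\eta\in(0,1)$, it does the following.

1. Set $q=\lceil60/\eta\rceil$ and $\gamma=\epsilon\eta/15$. Choose $L\in[\ell+\eta/4,\ \ell+\eta/2]$ with $\lambda$ rational.
2. Choose a rational $\rho\le\rho_0(\epsilon)+\eta$ satisfying (I) if $\ell<15$, and (II) if $\ell\ge15$.
3. Draw the $N$ samples of Lemma 1, and run Algorithm 1 to obtain $P$.
4. For a threshold $T$, return the prefix $S(T)=P\big[\lfloor\lambda(1-\gamma)NT/\Gamma\rfloor\big]$.

Step 2 is possible. If $\ell\ge15$, then $L\ge15+\eta/4\ge15\theta$. If $\ell<15$, note that $M^2/(M-\theta)$ equals $\rho_0(\epsilon)$ at $(L,\theta)=(\ell,1)$. It grows at rate at most $1$ in $L$ and at most $4$ in $\theta$. So it is at most $\rho_0(\epsilon)+\eta/2+4/q<\rho_0(\epsilon)+\eta$.

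The prefix in step 4 exists by Theorem 1 with $O=V$.

**Theorem 2 (Main theorem).** *Let the costs be positive and the benefits nonnegative, and let $\epsilon,\delta,\eta\in(0,1)$. The sets $S(T)$ returned by NSS are nested. With probability at least $1-\delta$, the following hold simultaneously for all real $T\in[T_1,\Gamma]$:*

*(a) $c(S(T))\le(\rho_0(\epsilon)+\eta)\,\mathrm{OPT}(T)$;*

*(b) $\mathbb B(S(T))\ge(1-\epsilon)T$.*

*In particular, $S(T_1),\dots,S(T_k)$ form a $(\rho_0(\epsilon)+\eta,\epsilon)$-chain with probability at least $1-\delta$.*

**Proof.** The sets are prefixes of $P$ whose lengths do not decrease with $T$, so they are nested. Assume the event (2) of Lemma 1.

*Proof of (a).* Let $O$ be optimal for $T$. By (2), $f(O)\ge(1-\gamma)NT/\Gamma$. The level used in step 4 is therefore at most $\lambda f(O)$, and Theorem 1 applies.

*Proof of (b).* Put $S=S(T)$. Since $\Gamma/N\le\gamma T$,

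$$\hat{\mathbb B}(S)\ge\lambda(1-\gamma)T-\Gamma/N\ge(\lambda-2\gamma)T.$$

If $\mathbb B(S)\ge T$, there is nothing to prove. Otherwise, (2) gives $\mathbb B(S)\ge(\lambda-3\gamma)T$. Finally,

$$\lambda-3\gamma\ge1-\epsilon e^{-\eta/4}-\epsilon\eta/5\ge1-\epsilon,$$

because $1-e^{-\eta/4}\ge\eta/5$ on $(0,1)$. □

**Theorem 3 (Complexity).** *NSS uses*

$$N=O\Big(\frac{\Gamma}{T_1}\cdot\frac{n+\ln(1/\delta)}{\epsilon^2\eta^2}\Big)$$

*samples. It computes $P$ in $O(N(m+n)+N^2n^{q+3})$ arithmetic operations, where $q=\lceil60/\eta\rceil$. Neither bound depends on $k$.*

**Proof.** Each sample takes $O(m+n)$ operations. There are at most $N$ iterations and $n^q$ guesses, hence at most $Nn^q$ runs. Each run uses $O(n^2)$ evaluations of $f$, and each evaluation takes $O(Nn)$ operations. Lines 4–7 scan $O(Nn^{q+1})$ stored values per iteration. □

The large value of $q$ serves only to bring $\theta$ close to one. With $q=1$, the same proofs give ratio at most $\max\{8,\ell+4\}+\eta$ for every $\epsilon$, and ratio $\ell+\eta$ for $\ell\ge30$. The time is then also polynomial in $1/\eta$.

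## 4. Lower Bounds and Discussion

### 4.1. Two Constructions

The first construction adapts the lower bound for online bidding [12]. Fix $\epsilon\in(0,1)$, $\rho\ge1$ and $\xi>0$, and put $\rho'=(1+\xi)\rho$.

A *ladder* consists of isolated nodes $a_0,\dots,a_R$ with costs $c(a_h)=c_0(1+\xi)^h$. Choose their benefits successively so that $(1-\epsilon)b(a_h)$ exceeds the total benefit of $a_0,\dots,a_{h-1}$ and all non-ladder nodes. Make every $b(a_h)$ a threshold. Its optimum is at most $c(a_h)$, and any set reaching a $1-\epsilon$ fraction of it contains one of $a_h,\dots,a_R$.

A nested family *serves* a pair $(T,C)$ if its set for $T$ has benefit at least $(1-\epsilon)T$ and cost at most $\rho C$. List the nodes of the family in order of first appearance, so that its sets are prefixes. Let $y_1$ be the cost of the first ladder node in the list, and let $x_1$ be the cost of the prefix ending with that node.

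**Lemma 6.** *Suppose $\sigma=\min_{r\ge r_0}(r^2-\rho'r+\rho')>0$. If $R$ is large enough in terms of $\rho',\xi,\sigma$, then no nested family with $x_1/y_1\ge r_0$ serves all pairs $(b(a_h),c(a_h))$.*

**Proof.** Suppose one does. Call a ladder node a *record* if it costs more than every earlier ladder node in the list. Let $y_1<\dots<y_p=c(a_R)$ be the costs of the records. Let $x_h$ be the cost of the prefix ending with record $h$, and put $r_h=x_h/y_h$.

The first ladder threshold gives $x_1\le\rho c_0$. For $h<p$, the threshold of the ladder node costing $(1+\xi)y_h$ gives $x_{h+1}\le\rho'y_h$. Hence $r_h<\rho'$ for $h<p$, and $(1+\xi)^R\le(\rho')^p$.

Since $y_{h+1}\le x_{h+1}-x_h$,

$$r_{h+1}\ge\frac{x_{h+1}}{x_{h+1}-x_h}\ge\frac{\rho'}{\rho'-r_h}=r_h+\frac{r_h^2-\rho'r_h+\rho'}{\rho'-r_h}.$$

By induction, $r_{h+1}\ge r_h+\sigma/\rho'$. Thus $p\le2+(\rho')^2/\sigma$, which bounds $R$. □

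The second construction uses Feige's gap theorem [11], in the form for several budgets used by Feige, Lovász and Tetali [19].

**Fact 1 ([11,19]).** *For every constant $\zeta>0$, it is NP-hard to distinguish the following cases, given a set system and an integer $t\ge1/\zeta$.*

- *Yes: some $t$ sets cover the universe.*
- *No: for every $x\ge0$, any family of at most $xt$ sets covers at most a $1-e^{-x}+\zeta$ fraction of the universe.*

The cited form has $(1-1/t)^{xt}$ in place of $e^{-x}$, with $x$ bounded by an arbitrary constant. It implies the form above, since instances with bounded $t$ can be solved by enumeration and the inequality is trivial for $x\ge\ln(1/\zeta)$.

A *copy with price $C$ and value $\beta$* has one node for each set and one for each element. Edges of probability one lead from each set to its elements. Set nodes have cost $C/t$ and benefit zero. Element nodes have cost $5\rho$ and share the total benefit $\beta$ equally.

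### 4.2. Limits on the Cost Ratio

**Theorem 4.** *Fix $\epsilon\in(0,1)$ and $\rho\ge1$.*

*(a) If $\rho<4$, some instance has no $(\rho,\epsilon)$-chain.*

*(b) If $\rho<\ln(1/\epsilon)$, no polynomial-time algorithm finds a $(\rho,\epsilon)$-chain with probability at least $2/3$ on every instance, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for $k=1$.*

*(c) For $\epsilon=e^{-4}$ and $\rho=4.01$, no such algorithm exists either, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*In all three parts, $\Gamma/T_1$ is bounded by a constant depending only on $\epsilon$ and $\rho$.*

**Proof.** *(a)* Use a ladder alone, with $\rho'<4$. Then $r^2-\rho'r+\rho'\ge\rho'-(\rho')^2/4>0$ for all $r$. Lemma 6 applies with $r_0=1$.

*(b)* Use one copy with price one and value one, and the single threshold one. In the Yes case, $\mathrm{OPT}(1)\le1$. In the No case, every set of cost at most $\rho$ has benefit at most $1-e^{-\rho}+\zeta$. This is less than $1-\epsilon$ for small $\zeta$. Benefits in this graph can be evaluated exactly, so the algorithm would distinguish the two cases.

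*(c)* Take the disjoint union of

- a copy with price $1$ and value $1$;
- a copy with price $3$ and value $3\epsilon$;
- a long ladder with $c_0=4.05$ and $\rho'=4.02$.

Take $\zeta=10^{-4}$. For each $C\in\{1+3h/t:0\le h\le t\}$, add the threshold $T_C=1+\epsilon(C-1)$. The estimates below leave room to replace $\epsilon$ by a close rational in these benefits and thresholds.

In the Yes case, $\mathrm{OPT}(T_C)\le C$: cover the first copy, and take the best $h$ sets from a cover of the second. So a $(\rho,\epsilon)$-chain serves all pairs $(T_C,C)$ and all ladder pairs. This property can be checked in polynomial time. It remains to show that no nested family has it in the No case.

Suppose one does. Let $W=x_1-y_1$ be the amount spent before the first ladder node. Since $x_1\le4.05\rho$, all of it is spent on set nodes. Write $W=W_1+W_2$ according to the two copies. The benefit at that point is at most

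$$1+3\epsilon-e^{-W_1}-3\epsilon e^{-W_2/3}+2\zeta\le1+3\epsilon-4\epsilon e^{1-W/4}+2\zeta,$$

by the arithmetic–geometric mean inequality and $\epsilon=e^{-4}$. As $2\zeta/\epsilon<0.02$, the benefit can reach $(1-\epsilon)T_C$ before the first ladder node only if

$$4-4e^{1-W/4}+0.02\ge(1-\epsilon)(C-1).\tag{14}$$

Whenever (14) fails for $C$, the set for $T_C$ contains the first ladder node, and so $x_1\le\rho C$. Since $x_1\ge4.05>\rho$, inequality (14) holds for $C=1$. This gives $W\ge3.9$.

We claim that $x_1\le\rho W/2.17$. For $W\ge8.8$, this follows from $x_1\le4.05\rho$.

For $3.9\le W<8.8$, let $C$ be the smallest grid value that is at least $W/2.2$. Then $C\le W/2.17$, because $t\ge10^4$. Put $\beta=(1-\epsilon)/2.2=0.4462\ldots$. The tangent inequality $e^x\ge\beta(1+x-\ln\beta)$ gives

$$4-4e^{1-W/4}\le\beta W+4-4\beta(2-\ln\beta)\le\beta W-1.009.$$

On the other hand, $(1-\epsilon)(C-1)\ge\beta W-0.982$. Thus (14) fails for $C$, and the claim follows.

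Consequently,

$$\frac{x_1}{y_1}=\frac{x_1}{x_1-W}\ge\frac{4.01}{4.01-2.17}>2.17.$$

For $r\ge2.17$, we have $r^2-4.02r+4.02\ge0.005$. This contradicts Lemma 6. The ladder has constant length, so $\Gamma/T_1$ is bounded. □

### 4.3. Discussion

Theorems 2 and 4 give the following bounds on the infimum of the ratios attainable by nested solutions in the polynomial time of Theorem 3. Lower bounds above four assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| $\ell=\ln(1/\epsilon)$ | Doubling [2] | This paper | Lower bound |
|---|---|---|---|
| $\ell\le1$ | $4$ | $4$ | $4$ |
| $1<\ell\le2$ | $4\ell$ | $4$ | $4$ |
| $2<\ell<15$ | $4\ell$ | $\ell^2/(\ell-1)$ | $\max\{4,\ell\}$, and $4.01$ at $\ell=4$ |
| $\ell\ge15$ | $4\ell$ | $\ell$ | $\ell$ |

In the third row, the gap is at most $4/3$, since $\ell^2/(\ell-1)=\ell+1+1/(\ell-1)$ is increasing for $\ell\ge2$ and equals $16/3$ at $\ell=4$. Theorem 4(c) shows that this row cannot be replaced by $\max\{4,\ell\}$ throughout.

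The results are theoretical. NSS has a much larger running-time bound than ESSM, and we report no experiments. Like that of ESSM, its sample size grows with $\Gamma/T_1$.

## 5. Conclusions and Future Work

One sequence of seeds can reach a $1-\epsilon$ fraction of all benefit thresholds with a cost ratio that does not depend on their number or size. For $\epsilon\ge e^{-2}$, the best ratio for nested solutions is four. For $\epsilon\le e^{-15}$, nesting causes no loss: one sequence approaches the ratio $\ln(1/\epsilon)$, which is optimal for a single threshold unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The exact ratio for $e^{-15}<\epsilon<e^{-2}$ remains open. It is also open whether the ratios (1) can be reached with a running time close to that of one greedy pass.
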